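# Weak Optimizers Are Coarse Learners: A Characterization of Sample-Efficient Optimization over Generative Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider sampling from $p_T(s)\propto\mathcal L(s)e^{-Td(s)}$, where $\mathcal L$ is a generative prior and the cost $d$ is available only through queries. Awasthi, Gollapudi, Kumar and Munagala showed that polynomially many queries suffice under *coarse learnability*: a learned model must cover the target within a polynomial factor, outside a set of exponentially small mass. They asked for a characterization of this condition.

We prove a converse by means of a boosting theorem for optimization. Suppose an algorithm can pick a dominant candidate out of a pool of $m$ while its queries total slightly fewer than $m/16$ bits. If $p_T\le N\mathcal L$, then $O(\log(N/\varepsilon))$ runs of that algorithm yield a model that covers $p_T$ within a factor $64m$, outside mass $\varepsilon$. Nothing is assumed about the costs or about the form of the feedback.

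It follows that a class of costs admits polynomial-query sampling over all priors if and only if its targets are coarsely learnable from feedback. For cost evaluations on the support of the prior, we show that any advantage over random search can be boosted, and we identify a combinatorial parameter that determines the query complexity up to a factor $O(\log N)$. Finally, we characterize the original, sample-based form of coarse learnability for parametric families.

## 1 Introduction

The simplest way to optimize with a generative model is to draw $N$ candidates, evaluate them all, and keep the best. This best-of-$N$ rule needs no assumptions, but it only reaches solutions whose prior probability is about $1/N$. Model-based optimization (MBO) aims to do exponentially better by refitting the model between rounds of evaluation.

Awasthi, Gollapudi, Kumar and Munagala [2] gave a condition under which this works. Their *coarse learnability* assumption requires the fitted model to cover the target within a polynomial factor, except on a set of exponentially small mass. The condition looks much stronger than anything an optimizer should need. An optimizer has to produce one good point with constant probability, whereas a coarse learner has to account for nearly all good points, including those in regions that no sample has visited. We show that the two tasks are nevertheless equivalent, once the optimizer must work across priors and the learner may see the feedback.

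### 1.1 Boosting Weak Optimizers over a Generative Prior

Our goal is to sample from $p_T\propto\mathcal L e^{-Td}$. Information about $d$ comes from an *evaluator* that answers queries of $b$ bits. Its answers may be values, noisy comparisons, gradients or text, and a query need not be a candidate solution. We measure the distance from prior to target by a number $N$ with $p_T\le N\mathcal L$. For costs in $[0,D]$ one can take $N=e^{TD}$.

**Weak Optimizers.** Consider a weighted pool of $m$ candidates, one of which carries most of the target weight. Evaluating the whole pool finds this candidate with $m$ queries. A *weak optimizer* finds it with slightly fewer than $m/(16b)$ queries. This modest saving is needed at only one pool size. It is also needed only on average, over pools drawn from bounded reweightings of the prior.

**Fitting a Model to Influences.** The *influence* of a point is the amount by which inserting it into a random pool would change the optimizer's conversation with the evaluator. A point that the current model badly under-covers has large influence, because the optimizer would single it out. A typical point has small influence, because the queries are too short to describe the pool.

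The key observation is that one conversation gives an unbiased estimate of the influence of *every* point, without knowledge of the cost. Our algorithm, AuditFit, reweights the model by these estimates. Theorem 1 shows that $O(\log(N/\varepsilon))$ rounds give coverage $64m$ outside mass $\varepsilon$.

**Necessity of Coarse Learnability.** An efficient sampler for all priors is in particular a weak optimizer. Hence it yields a coarse learner, with the exponentially small tail that [2] postulates (Corollary 1). There are also no intermediate speed-ups: up to a factor $O(b)$, the query complexity on $N$ candidates grows linearly until some threshold and is flat afterwards (Corollary 2).

**Scope.** Our bounds count queries to the evaluator. As in the statistical assumption of [2], work inside the learner is not charged. The influence estimates may take exponential time to compute, and a draw from a fitted model may require many draws from the prior. Our learner also sees feedback, whereas the learner of [2] sees only samples of the target. Section 6 shows that no converse can hold without this change.

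**Summary of Contributions.**

- **Boosting Theorem:** Every weak optimizer yields a coarse learner (Theorem 1).
- **Characterization:** Weak optimization, coarse learnability from feedback, and efficient sampling over all priors are equivalent (Corollary 1).
- **Sharp Threshold:** If the optimizer evaluates only pool members, any advantage over random search suffices, and the model update is explicit (Theorem 2).
- **Combinatorial Parameter:** For cost evaluations on the support of the prior, the *needle number* determines the complexity up to a factor $O(1+TD)$ (Theorem 3).
- **Learning from Samples Alone:** For parametric families, the assumption of [2] is equivalent to the existence of local envelopes (Theorem 4).

### 1.2 Related Work

**Optimization over Generative Priors.** The closest work is [2]. Its algorithm ALDrIFT anneals toward $p_T$ and corrects each fitted model by Metropolis–Hastings. We use the same correction. Huang et al. [14] analyze best-of-$N$ in terms of coverage. Foster, Mhammedi and Rohatgi [10] separate reward queries from model samples for linear softmax models. Moitra, Risteski and Rohatgi [19] study the computational cost of tilting a diffusion prior by a known quadratic reward. Theorem 1 differs from these results in placing no restriction on the costs or the feedback.

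**Boosting and Reweighting.** Our main theorem is modeled on the equivalence of weak and strong learning [20], and Proposition 1 is a standard multiplicative-weights argument [11]. Similar reweighting appears in Clarkson's algorithm [5], in the classifier-based optimizer of Hashimoto, Yadlowsky and Duchi [13], and in the pointwise coverage guarantee of Zhong et al. [21]. Those works start from a learner or from a combinatorial structure. Our contribution is to extract the required learner from an arbitrary optimizer.

**Information Arguments.** The bound on the influence of a typical point is the average encoding argument of Klauck et al. [17]. Related arguments appear in Bar-Yossef et al. [3] and Drucker [9]. The idea that a transcript which hides one party's input must reveal the other's goes back to the single-server lower bound for private information retrieval [4]. We use these ideas to construct an algorithm.

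**Combinatorial Dimensions.** Gaps between logarithmic and nearly linear complexity are known in specific models of active learning [12], learning with comparisons [16] and distributed learning [15]. Each is proved through a dimension suited to its model. Cohen-Addad et al. [6] apply the approach of [16] to linear optimization. The needle number is a one-sided, scale-sensitive form of the star number of [12], and the leave-one-out step in Theorem 3 follows [16].

## 2 Optimization Framework with an Evaluator

The solution space $S$ is countable, for example a set of strings or of finite-precision vectors. The prior $\mathcal L$ and the parameter $T>0$ are known. An *instance* consists of a cost $d$ and an evaluator. The evaluator answers a query $q\in\{0,1\}^b$ with an independent draw from some distribution $O(\cdot\mid q)$.

An algorithm knows a class of instances, and its guarantee must hold for every member. The target is
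$$p(s)=p_T(s)\propto\mathcal L(s)e^{-Td(s)}.$$
Costs lie in $[0,D]$, with one exception: Proposition 1 and Theorem 1 allow any costs in $[0,\infty]$ for which $p$ is defined.

A *model* is a distribution on $S$. We write $\nu\le W\mu$ for the pointwise inequality, $\mu(\sigma)$ for $\mathbb E_{s\sim\mu}\sigma(s)$, and $d_{\rm tv}$ for total variation distance. Throughout, $K\ge1$ and $\varepsilon,\delta\in(0,1)$. A model $\mu$ is said to *$(K,\varepsilon)$-cover* $p$ if
$$\Pr_{s\sim p}\big[p(s)>K\mu(s)\big]\le\varepsilon .$$

**Definition 1 (Coarse Learnability from Feedback).** The targets are *coarsely learnable from feedback* if an algorithm that queries the evaluator outputs, with probability at least $1-\delta$, a model that $(K,\varepsilon)$-covers $p$. Here $K$ must be polynomial in the problem size, and the number of queries must be polynomial in the problem size and $\ln(1/\varepsilon\delta)$.

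The output is an explicit distribution, so using it requires no further queries.

## 3 AuditFit: An Algorithm That Boosts Coverage

### 3.1 Two Natural Attempts

Suppose we can find the best of $m$ candidates cheaply and want the best of $N\gg m$. One option is a tournament with groups of size $m$. This saves the same factor in every group, so its cost remains linear in $N$.

Another option is to collect the winners of many small pools and fit a model to them. These winners describe roughly the best $1/m$ fraction of the prior. The best $1/N$ fraction almost never appears among them, and nothing stops the fitted model from discarding it.

We therefore need a signal that is valid for individual points, including points that were never drawn. The signal is allowed to be weak and random.

**Definition 2 (Audit).** Let $\gamma\in(0,1]$. A *$(K,\gamma,\zeta)$-audit* of a model $\mu$ is a randomized procedure that queries the evaluator and returns a score function $\sigma:S\to[0,1]$. For each instance there must be a set $E$ with $p(E)\le\zeta$ such that
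$$\mathbb E\big[\sigma(s)-\mu(\sigma)\big]\ge\gamma\qquad\text{for every }s\notin E\text{ with }p(s)>K\mu(s).$$

### 3.2 AuditFit Algorithm

The algorithm starts from a model $\mathcal L_1$ with the same support as $\mathcal L$. The default choice is $\mathcal L_1=\mathcal L$.

> **Algorithm 1: AuditFit.** Input: $\mathcal L_1$, $\gamma$, and a number of rounds $R$.
>
> 1. For $t=1,\dots,R$:
>    - Audit $\mathcal L_t$ with fresh randomness, obtaining $\sigma_t$.
>    - Set $\mathcal L_{t+1}(s)\propto\mathcal L_t(s)\,e^{\gamma\sigma_t(s)}$.
> 2. Return $\widehat{\mathcal L}=\frac1R\sum_{t=1}^R\mathcal L_t$.

Every normalizer in the update is at least $1$. Hence each audited model satisfies $\mathcal L_t\le e^{\gamma R}\mathcal L_1$, and it has the same support as $\mathcal L$.

**Proposition 1.** *Let $p\le N\mathcal L_1$ and $R=\lceil32\gamma^{-2}\ln(2N/\varepsilon\delta)\rceil$. If every round uses a $(K,\gamma,\zeta)$-audit, then with probability at least $1-\delta$ the output $(4K/\gamma,\ \varepsilon/2+R\zeta)$-covers $p$.*

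*Proof.* Fix $s$ with $p(s)>0$, and put $Y_t=\sigma_t(s)-\mathcal L_t(\sigma_t)\in[-1,1]$. Hoeffding's lemma gives $\ln\mathcal L_t(e^{\gamma\sigma_t})\le\gamma\mathcal L_t(\sigma_t)+\gamma^2/8$. Therefore
$$\ln\frac{\mathcal L_{t+1}(s)}{\mathcal L_t(s)}\ge\gamma Y_t-\frac{\gamma^2}8.\tag{1}$$

Let $\mathbb E_t$ denote expectation given the rounds before $t$. Let $G_s$ be the event that
$$\sum_{t\le u}(\mathbb E_tY_t-Y_t)\le\frac{\gamma R}4\qquad\text{for all }u\le R.$$
By the maximal Azuma–Hoeffding inequality, $G_s$ fails with probability at most $e^{-\gamma^2R/32}\le\varepsilon\delta/2$.

Suppose that $G_s$ holds and that $s$ lies in none of the exceptional sets $E_1,\dots,E_R$ of the audits. Let $c_t=1$ if $p(s)\le K\mathcal L_t(s)$, and $c_t=0$ otherwise. In both cases $\mathbb E_tY_t\ge\gamma-2c_t$. We claim that $\sum_tc_t\ge\gamma R/4$.

This is clear if every $c_t$ equals $1$. Otherwise let $u$ be the last round with $c_u=0$. Then $\mathcal L_u(s)<p(s)\le N\mathcal L_1(s)$, so (1) gives $\sum_{t<u}Y_t\le(\ln N)/\gamma+\gamma R/8$. The terms $\gamma-2c_t$ are negative after round $u$. Hence
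$$\sum_{t\le R}(\gamma-2c_t)\le\gamma+\sum_{t<u}\mathbb E_tY_t\le\gamma+\frac{\ln N}\gamma+\frac{\gamma R}8+\frac{\gamma R}4\le\frac{\gamma R}2,$$
where the last step uses $R\ge16$ and $\ln N\le\gamma^2R/32$. This proves the claim, and the claim gives $\widehat{\mathcal L}(s)\ge\gamma p(s)/(4K)$.

By Markov's inequality, with probability at least $1-\delta$ the points $s$ for which $G_s$ fails have $p$-mass at most $\varepsilon/2$. The exceptional sets have total mass at most $R\zeta$. ∎

A covering model gives a sampler through the correction step used in [2].

**Lemma 1.** *Suppose $\mu$ $(K,\varepsilon)$-covers $p$, with $\varepsilon\le1/2$. Run the independent Metropolis–Hastings chain with target $p$ and proposal $\mu$ for $\ell=\lceil2K\ln(1/\varepsilon)\rceil$ steps, starting from $\mu$. This uses $\ell+1$ cost evaluations, and the final state is within total variation $(4+2\ln(1/\varepsilon))\varepsilon$ of $p$.*

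*Proof.* Let $p'\propto\min(p,K\mu)$. Then $d_{\rm tv}(p,p')\le\varepsilon$ and $p'\le2K\mu$. The chains for $p$ and $p'$ coincide unless one of the $\ell+1$ draws lands in $\{p>K\mu\}$, a set of $\mu$-mass at most $\varepsilon/K$. An independent chain whose target is at most $2K$ times its proposal is within $(1-1/(2K))^\ell\le\varepsilon$ of that target after $\ell$ steps [18]. Adding the three errors gives the bound. ∎

## 4 Weak Optimization and the Necessity of Coarse Learnability

A *pool* is a list $x=(x_1,\dots,x_m)$ of points together with numbers $a(x_1),\dots,a(x_m)$, where $a$ is a positive function. These numbers act as an unnormalized prior on the pool. The *weight* of index $i$ is $a(x_i)e^{-Td(x_i)}$. An index is a *needle* if its weight exceeds the total weight of all other indices.

**Definition 3 (Weak Optimizer).** Let $\mathcal M$ be a set of distributions on $S$, and let $m\ge2$. Consider a randomized algorithm $\mathcal A$ that receives a pool of size $m$, makes $Q$ queries, and outputs an index. It is a *weak optimizer on $\mathcal M$* if:

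- **(a)** $Qb+\log_2m\le m/16$.
- **(b)** For every instance, every function $a$ and every $\nu\in\mathcal M$, the following event has probability at most $1/12$: a pool of $m$ independent draws from $\nu$ has a needle, and $\mathcal A$ does not output it.

The algorithm is not told $\nu$. There is no limit on the length of the evaluator's answers.

**Theorem 1 (Weak Optimizers Are Coarse Learners).** *Suppose $p\le N\mathcal L_1$ for every instance. Put*
$$R=\lceil512\ln(2N/\varepsilon\delta)\rceil,\qquad W=e^{R/4}=\mathrm{poly}(N/\varepsilon\delta).$$
*Let $\mathcal A$ be a weak optimizer on $\{\nu:\nu\le W\mathcal L_1\}$. Then AuditFit can be implemented with one run of $\mathcal A$ per round, and thus with $QR$ queries in total, so that with probability at least $1-\delta$ its output $(64m,\varepsilon)$-covers $p$.*

### 4.1 Proof of Theorem 1

Fix an instance and a model $\mu\le W\mathcal L_1$ with the same support as $\mathcal L$. We construct an audit of $\mu$.

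All pools below use $a=\mathcal L/\mu$ on this support. The weight of a point $s$ is then proportional to $\rho(s)=p(s)/\mu(s)$. Let $X=(X_1,\dots,X_m)$ consist of independent draws from $\mu$, and let $X^{i\to s}$ be $X$ with its $i$th entry replaced by $s$. Since $\mathbb E\rho(X_j)=1$, Markov's inequality gives
$$\Pr\big[i\text{ is a needle of }X^{i\to s}\big]\ge1-\frac m{\rho(s)}.\tag{2}$$

A *transcript* $\pi=(q_1,y_1,\dots,q_Q,y_Q,J)$ lists the queries, the answers and the output index. Let $P$ be the law of the transcript on the pool $X$, and let $P_{i,s}$ be its law on $X^{i\to s}$. Define the *influence* of $s$ by
$$\mathrm{Inf}(s)=\frac1m\sum_{i=1}^md_{\rm tv}(P,P_{i,s}).$$

**Lemma 2 (Under-Covered Points Are Influential).** *There is a set $E$ with $p(E)\le N/W$ such that $\mathrm{Inf}(s)\ge7/16$ for every $s\notin E$ with $\rho(s)>4m$.*

*Proof.* Let $g(s)=\frac1m\sum_iP_{i,s}(J=i)$, and let
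$$E=\{s:\rho(s)>4m,\ g(s)<1/2\}.$$
Suppose $p(E)>N/W$. Then $p(\cdot\mid E)\le W\mathcal L_1$, so condition (b) applies to
$$\nu=\Big(1-\frac1m\Big)\mu+\frac1m\,p(\cdot\mid E).$$

With probability $(1-1/m)^{m-1}>1/e$, exactly one of $m$ draws from $\nu$ comes from the second component. Given this event, the pool is $X^{i\to s}$ with $i$ uniform and $s\sim p(\cdot\mid E)$. By (2), index $i$ is a needle with probability at least $3/4$. By the definition of $E$, it is output with probability less than $1/2$. So $\mathcal A$ misses a needle with probability more than $1/(4e)>1/12$, which contradicts (b).

Now take $s\notin E$ with $\rho(s)>4m$. Condition (a) implies $m\ge16$, and therefore
$$\mathrm{Inf}(s)\ge\frac1m\sum_i\big(P_{i,s}(J=i)-P(J=i)\big)=g(s)-\frac1m\ge\frac7{16}.\qquad∎$$

**Lemma 3 (Typical Points Are Not).** $\mathbb E_{s\sim\mu}\mathrm{Inf}(s)\le3/16$.

*Proof.* Let $\Pi$ be the transcript on $X$. Each answer is independent of $X$ given the part of the transcript that precedes it. In the chain rule for mutual information, only the queries and the output contribute. Thus
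$$I(X;\Pi)\le(Qb+\log_2m)\ln2\le\frac{m\ln2}{16}.$$
The entries of $X$ are independent, so $\sum_iI(X_i;\Pi)\le I(X;\Pi)$. Also $I(X_i;\Pi)=\mathbb E_{s\sim\mu}\mathrm{KL}(P_{i,s}\|P)$. The inequalities of Pinsker and Jensen now give
$$\mathbb E_{s\sim\mu}\mathrm{Inf}(s)\le\sqrt{\frac{I(X;\Pi)}{2m}}\le\sqrt{\frac{\ln2}{32}}<\frac3{16}.\qquad∎$$

Influence therefore separates under-covered points from typical ones. It depends on the unknown evaluator, and we cannot afford to plant each point in turn. The next lemma removes both obstacles.

**Lemma 4 (One Transcript Estimates All Influences).** *For each transcript $\pi$ there is a function $\sigma_\pi:S\to[0,1]$, determined by $\mathcal A$, $\mu$, $\mathcal L$ and $\pi$ alone, such that for every instance*
$$\mathbb E_{\pi\sim P}\,\sigma_\pi(s)=\mathrm{Inf}(s)\qquad\text{for all }s\text{ in the support of }\mu.$$

*Proof.* Run $\mathcal A$ on a pool $x$ and feed it the answers $y_1,\dots,y_Q$ recorded in $\pi$. Let $A(\pi\mid x)$ be the probability, over its own coins, that it asks $q_1,\dots,q_Q$ and outputs $J$. This number does not depend on the instance.

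On the pool $x$, the transcript has density $A(\pi\mid x)$ with respect to
$$\omega(d\pi)=\prod_{k=1}^QO(dy_k\mid q_k),$$
where the queries and $J$ carry counting measure. The measure $\omega$ does not depend on $x$. Hence $P$ and $P_{i,s}$ have $\omega$-densities
$$\bar A(\pi)=\mathbb E\,A(\pi\mid X),\qquad A_{i,s}(\pi)=\mathbb E\,A(\pi\mid X^{i\to s}).$$
Define
$$\sigma_\pi(s)=\frac1m\sum_{i=1}^m\Big(1-\frac{A_{i,s}(\pi)}{\bar A(\pi)}\Big)_+,$$
with $\sigma_\pi(s)=0$ if $\bar A(\pi)=0$ or $\mu(s)=0$. The evaluator does not appear in this formula. Finally,
$$\mathbb E_{\pi\sim P}\,\sigma_\pi(s)=\frac1m\sum_i\int(\bar A-A_{i,s})_+\,d\omega=\mathrm{Inf}(s).\qquad∎$$

*Proof of Theorem 1.* To audit $\mu$, draw the pool $X$, run $\mathcal A$ once, and return $\sigma_\Pi$. By Lemmas 2, 3 and 4, this is a $(4m,\ 1/4,\ N/W)$-audit. It is available in every round of AuditFit with $\gamma=1/4$, because $\mathcal L_t\le e^{R/4}\mathcal L_1$.

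Proposition 1 gives coverage $64m$ outside mass $\varepsilon/2+RN/W$. For our value of $R$ we have $R\le e^{R/8}$, so $RN/W\le Ne^{-R/8}\le\varepsilon/2$. ∎

**Remarks.** The optimizer may be weaker still. If it only finds needles that outweigh the rest of the pool by a factor $\Gamma$, then (2) holds with $\Gamma m$ in place of $m$, and the same proof gives coverage $64\Gamma m$.

Some dependence on $b$ in condition (a) is unavoidable. An evaluator that accepts $r$ points per query speeds up best-of-$N$ by a factor $r$ for arbitrary costs, and the complexity stays linear in $N$.

### 4.2 Consequences

In the next lemma and in Corollaries 1 and 2, we assume that the permitted queries include exact evaluation of $d$ at any point. In particular $|S|\le2^b$.

**Lemma 5.** *Suppose that for every prior supported on at most $m$ points, $p_T$ can be sampled within total variation $1/4$ using $Q$ queries. Then an algorithm with $9(Q+1)$ queries satisfies condition (b) on all distributions.*

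*Proof.* Run the sampler nine times on the prior proportional to $\sum_ia(x_i)\delta_{x_i}$. Evaluate the returned points, and output the heaviest index that holds one of them. A needle has target mass above $1/2$, so each run returns it with probability at least $1/4$. It is missed with probability at most $(3/4)^9<1/12$. ∎

**Corollary 1 (Characterization).** *Consider a sequence of instance classes in which $b$ and $TD$ are polynomial in a size parameter $n$. The following are equivalent, where all bounds are uniform over priors.*

1. *There is a weak optimizer on all distributions, with pool size $\mathrm{poly}(n)$.*
2. *For every prior, the targets are coarsely learnable from feedback.*
3. *For every prior, $p_T$ can be sampled within total variation $\varepsilon$ using $\mathrm{poly}(n,\ln(1/\varepsilon))$ queries.*
4. *For every prior, $p_T$ can be sampled within total variation $1/4$ using $\mathrm{poly}(n)$ queries.*

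*Proof.* Theorem 1 with $\mathcal L_1=\mathcal L$ and $N=e^{TD}$ shows that 1 implies 2. Lemma 1 shows that 2 implies 3, and 3 clearly implies 4. Given 4, apply Lemma 5 and take a polynomial $m$ large enough for condition (a). ∎

Thus, whenever any method is efficient over all priors, so is the loop that samples from a model, refits it, and finally corrects it. The next result describes the whole complexity curve. Let $Q(N)$ be the number of queries needed to sample within total variation $1/4$, in the worst case over priors supported on at most $N$ points.

**Corollary 2 (No Intermediate Speed-Ups).** *There are universal constants $c,C>0$ such that every instance class has a threshold $m^*$ with*
$$\frac cb\,\min(N,m^*)\le Q(N)+1\le C\min(N,m^*)\qquad\text{for all }N.$$

*Proof.* Let $m^*$ be the least $m\ge2$ with $9(Q(m)+1)b+\log_2m\le m/16$. It exists because $Q(m)\le|S|$.

For $256\le N<m^*$, minimality gives $9(Q(N)+1)b>N/32$. For $N<256$ the lower bound is trivial. For $N\ge m^*$ it follows from $Q(N)\ge Q(m^*-1)$.

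Evaluating the whole support gives $Q(N)\le N$. Next, Lemma 5 gives a weak optimizer with pool size $m^*$ and at most $m^*/(16b)$ queries. Apply Theorem 1 with small constants $\varepsilon,\delta$ and with $\mathcal L_1$ uniform on the support of the prior. Then $p\le2^b\mathcal L_1$, so there are $O(b)$ rounds and $O(m^*)$ queries. Lemma 1 adds $O(m^*)$ more. ∎

Pure optimization is the case in which the target is a point mass. Here the evaluator need not reveal any cost values.

**Corollary 3 (From Best-of-$m$ to Best-of-$N$).** *Assume distinct points have distinct costs. Suppose an algorithm satisfies condition (a) and, with probability at least $11/12$, finds the best entry of any list of $m$ points in which that entry occurs once. Then for every set $U$ of $N$ points, $O(Q\log(2N/\delta))$ queries produce a list of at most $64m$ points that contains the best point of $U$ with probability at least $1-\delta$.*

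*Proof.* Let $\mathcal L=\mathcal L_1$ be uniform on $U$, and let $s^*$ be its best point. Keep the evaluator, and replace the cost by $0$ at $s^*$ and $\infty$ elsewhere. A pool from $U$ has a needle exactly when $s^*$ occurs once, so the algorithm is a weak optimizer on distributions over $U$. Theorem 1 with $\varepsilon=1/2$ gives $\widehat{\mathcal L}(s^*)\ge1/(64m)$. At most $64m$ points have this much mass. ∎

**Removing Likelihood Access.** The algorithm of [2] requires the probabilities $\mathcal L(s)$. If the weak optimizer works on all distributions, samples from the prior suffice. Draw $M$ samples and use their empirical distribution as the prior. Write $\rho=p/\mathcal L\le N$, and let $X_1,\dots,X_{M-1}$ be independent draws from $\mathcal L$. A draw from the empirical target equals $s$ with probability
$$p(s)\,\mathbb E\frac M{\rho(s)+\sum_{j<M}\rho(X_j)}\ \ge\ p(s)\frac M{N+M},$$
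by Jensen's inequality. The replacement therefore adds at most $N/M$ to the total variation error. The number of queries grows only logarithmically with $M$.

## 5 Sample Complexity of AuditFit with Cost Evaluations

In this section a query is a point in the support of the prior, and the answer is its cost. The length of a query plays no role.

### 5.1 Any Advantage over Random Search Suffices

Say that an algorithm *inspects* index $i$ of a pool if it evaluates that entry or outputs $i$. Inspecting $Q$ random indices finds a needle with probability $Q/m$, whatever the cost is. Anything better can be boosted.

**Theorem 2.** *Suppose $\mathcal A$ evaluates only pool entries and inspects at most $Q$ of the $m$ indices. Suppose that on every pool with a needle, it outputs the needle with probability at least $Q/m+2\gamma$, where $\gamma>0$. If $p\le N\mathcal L$, then $O(m\gamma^{-2}\log(2N/\varepsilon\delta))$ evaluations yield a model that $(4m/\gamma^2,\varepsilon)$-covers $p$ with probability at least $1-\delta$.*

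*Proof.* To audit $\mu$, take $a\propto\mathcal L/\mu$, draw a pool $X$ from $\mu$, and evaluate all its entries. Choose a uniform index $i$ and fix the coins of $\mathcal A$. Let $\sigma(s)=1$ if $\mathcal A$ inspects $i$ when run on $X^{i\to s}$, and let $\sigma(s)=0$ otherwise. The simulation can stop as soon as $i$ is inspected, so it never needs $d(s)$.

For $s\sim\mu$, the pool $X^{i\to s}$ is independent of $i$. Hence $\mathbb E\,\mu(\sigma)\le Q/m$. If $p(s)>(m/\gamma)\mu(s)$, then (2) gives
$$\mathbb E\,\sigma(s)\ge(1-\gamma)(Q/m+2\gamma)\ge Q/m+\gamma.$$
This is an $(m/\gamma,\gamma,0)$-audit, and Proposition 1 applies. ∎

Here the fitted models are explicit. Up to normalization, $\mathcal L_t(s)/\mathcal L(s)$ is computed by $t-1$ simulations of $\mathcal A$.

### 5.2 The Needle Number

**Definition 4.** The *needle number* $\mathfrak n$ of a cost class $\mathcal D$ at temperature parameter $T$ is the largest $k$ for which there are distinct points $s_1,\dots,s_k$ and costs $d_0,d_1,\dots,d_k\in\mathcal D$ such that, for every $i\ge1$,
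$$d_i(s_j)=d_0(s_j)\ \text{ for }j\ne i,\qquad Td_i(s_i)\le Td_0(s_i)-\ln k.$$
We set $\mathfrak n=\infty$ if there is no largest $k$.

**Theorem 3.** *For every cost class with $\mathfrak n<\infty$:*

1. *For every prior with $p\le N\mathcal L$, the target can be sampled within total variation $\varepsilon$ using $O(\mathfrak n\log(2N/\varepsilon))$ evaluations.*
2. *For some prior, sampling within total variation $1/4$ requires at least $\mathfrak n/4-1$ evaluations.*

*If $\mathfrak n=\infty$, no finite number of evaluations suffices for all priors.*

*Proof. Upper bound.* Put $k=\mathfrak n+1\ge2$ and $m=8k$. To audit $\mu$, take $a=\mathcal L/\mu$, then draw and evaluate a pool of $m$ points. Let $\bar w$ be their average weight. Set $\sigma(s)=1$ if some $d'\in\mathcal D$ agrees with $d$ on the pool and satisfies
$$a(s)e^{-Td'(s)}\ge8k\bar w.$$
Otherwise set $\sigma(s)=0$.

With probability at least $3/4$, the average of $p/\mu$ over the pool is at most $4$. On this event, every $s$ with $p(s)>32k\mu(s)$ has score $1$, with $d'=d$ as the witness.

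To bound the average score, draw $m+1$ points from $\mu$. Call an index *flagged* if it gets score $1$ when the other $m$ points form the pool. By symmetry, $\mathbb E\,\mu(\sigma)$ is the expected fraction of flagged indices.

Call an index *large* if its weight exceeds eight times the average of the others. A large index has more than a $1/(k+1)$ share of the total weight, so at most $k$ indices are large.

If $j$ is flagged and not large, its witness $d_j$ agrees with $d$ on the other points and has $Td_j(s_j)\le Td(s_j)-\ln k$. In particular, $s_j$ differs from all the other points. Since $k>\mathfrak n$, there are fewer than $k$ such indices.

Thus $\mathbb E\,\mu(\sigma)\le2k/(8k+1)<1/4$, and we have a $(32k,1/2,0)$-audit. Proposition 1 and Lemma 1 finish the proof.

*Lower bound.* Take a system of size $k$ as in Definition 4, and let $\mathcal L(s_i)\propto e^{Td_0(s_i)}$ on its points. Under $d_i$, the target gives $s_i$ mass above $1/2$. A sampler must therefore output $s_i$ with probability at least $1/4$.

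Run a sampler with $Q$ evaluations on $d_0$. Some $s_i$ is evaluated or output with probability at most $(Q+1)/k$. The runs on $d_0$ and $d_i$ coincide until $s_i$ is evaluated. Hence $(Q+1)/k\ge1/4$. ∎

### 5.3 Linear, Neural and Misspecified Costs

If $\mathcal D$ lies in a linear space of dimension $k\ge1$, then $\mathfrak n\le k$. Indeed, in any system with at least two points, the functions $d_0-d_i$ are linearly independent.

A single ReLU unit behaves very differently. On $\{0,1\}^n$, the distance $\|s-y\|_1$ is affine in $s$. The costs $d_y(s)=1-\max(0,1-\|s-y\|_1)$, together with $d_0\equiv1$, give $\mathfrak n\ge\min(2^n,\lfloor e^T\rfloor)$.

Between these lies the misspecified case, in which an exponential family matches the target only up to a constant factor.

**Corollary 4.** *Let $S\subseteq\mathbb R^k$, and let $\mathcal D$ consist of all costs for which $Td$ is within $1$ of an affine function. Then $\ln\mathfrak n=O((k\ln k)^{1/3})$ as $k\to\infty$. If $TD\ge k^{1/3}$, then $\ln\mathfrak n=\Omega(k^{1/3})$ for some $S$.*

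*Proof.* Take a system of large size $M$, and let $\ell_i$ be an affine function within $1$ of $Td_i$. The matrix with entries $(\ell_0-\ell_i)(s_j)$ has rank at most $k+1$. Its diagonal entries are at least $\ln M-2$, and its other entries have absolute value at most $2$.

Alon [1] proved that an $M\times M$ matrix with unit diagonal and off-diagonal entries bounded by $\xi\in[M^{-1/2},1/4)$ has rank $\Omega\big(\ln M/(\xi^2\ln(1/\xi))\big)$. Normalizing the rows and taking $\xi=2/(\ln M-2)$ gives $\ln^3M=O(k\ln\ln M)$. This yields the upper bound.

For the lower bound, two random unit vectors have inner product exceeding $\xi$ in absolute value with probability at most $2e^{-k\xi^2/2}$. So if $\ln^3M<k/4$, there is a set $S=\{s_1,\dots,s_M\}$ of unit vectors with $|\langle s_i,s_j\rangle|\le1/\ln M$ for $i\ne j$. Let $Td_0\equiv\ln M$, and let $d_i$ equal $d_0$ except that $d_i(s_i)=0$. On $S$, the function $Td_i$ is within $1$ of $(1-\langle s_i,s\rangle)\ln M$. ∎

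By Theorem 3, when $k^{1/3}\le TD\le\mathrm{poly}(k)$, the worst-case number of evaluations for this class is $\exp(\widetilde\Theta(k^{1/3}))$.

## 6 Coarse Learnability from Samples Alone

We now turn to the assumption as stated in [2]. A *passive* learner for a family $\mathcal P$ receives $m$ independent samples from a distribution $\hat p$. For each $p\in\mathcal P$, its output must $(K,\ \varepsilon+O(d_{\rm tv}(\hat p,p)))$-cover $p$ with probability $1-\delta$. The sample size must be $m=\mathrm{poly}(K/\delta,\ln(1/\varepsilon))$.

**Definition 5.** The family $\mathcal P$ has *$(K,\varepsilon)$-envelopes at radius $r$* if, for every $p_0\in\mathcal P$, a single model $(K,\varepsilon)$-covers all $p\in\mathcal P$ with $d_{\rm tv}(p,p_0)\le r$.

**Theorem 4.**

1. *Suppose a learner, given $m$ samples from any $p\in\mathcal P$, $(K,\varepsilon)$-covers $p$ with probability at least $3/4$. Then $\mathcal P$ has $(4K,2\varepsilon)$-envelopes at radius $1/(4m)$.*
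2. *Suppose $\mathcal P$ has $(K,\varepsilon)$-envelopes at radius $r$ and contains an $(r/10)$-net of size $M$ in total variation. Then there is a learner that uses $O(r^{-2}\ln(2M/\delta))$ samples from any $\hat p$ and, with probability at least $1-\delta$, $(4K,\ \varepsilon+16\,d_{\rm tv}(\hat p,p))$-covers every $p\in\mathcal P$.*

*Proof.* For part 1, train the learner on samples from $p_0$, and let $\nu$ be the expectation of its output $\widehat{\mathcal L}$. Fix $p\in\mathcal P$ within distance $1/(4m)$ of $p_0$, and let $G$ be the event that $\widehat{\mathcal L}$ $(K,\varepsilon)$-covers $p$. The two laws of the training sample are within distance $1/4$, so $\Pr[G]\ge1/2$.

Put $u(s)=\Pr[p(s)>K\widehat{\mathcal L}(s)\mid G]$. Then $\mathbb E_{s\sim p}u(s)\le\varepsilon$, so $u(s)\le1/2$ outside a set of $p$-mass $2\varepsilon$. At such points $\nu(s)\ge p(s)/(4K)$.

For part 2, we use the minimum distance estimate [8]. Given $M$ candidates and $O(\xi^{-2}\ln(2M/\delta))$ samples from $\hat p$, it selects, with probability at least $1-\delta$, a candidate whose distance from $\hat p$ is at most three times the optimum plus $\xi$.

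Apply it to the net with $\xi=r/10$. Let $p_0$ be the selected candidate and $\nu$ its envelope, and output $(\nu+p_0)/2$. With $\theta=d_{\rm tv}(\hat p,p)$, we have $d_{\rm tv}(p_0,p)\le4\theta+2r/5$. If $\theta\le r/10$, this is at most $r$, and $\nu$ $(K,\varepsilon)$-covers $p$. Otherwise it is at most $8\theta$, and
$$\Pr_{s\sim p}[p(s)>2p_0(s)]\le2\,d_{\rm tv}(p,p_0)\le16\theta.\qquad∎$$

A model with polynomially many parameters of polynomial precision has nets with $\ln M$ polynomial. For such families, the passive assumption holds exactly when there are envelopes with polynomial $K$ at a radius that is inverse polynomial in the problem size and $\ln(1/\varepsilon)$. This criterion can fail for very easy optimization problems.

**Proposition 2.** *For every $k$, there are a prior and a cost class of linear dimension at most $k+2$, with $T=D=k$, that have the following property. Suppose a learner uses $m$ samples and, for every cost and every $\tau\le T$, $(K,\varepsilon)$-covers $p_\tau$ with probability at least $3/4$. If $\varepsilon<1/(32m)$, then $Km\ge2^k/(64k)$.*

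*Proof.* Let $S=\{\bot\}\cup\{0,1\}^k$. The prior gives mass $1/2$ to $\bot$ and is uniform on the cube. For $y\in\{0,1\}^k$, let $d_y(\bot)=1$, and let $d_y(s)=\|s-y\|_1$ on the cube.

We may assume $m\le2^k/(12k)$. Put $r=1/(4m)$, and choose $\tau\in[0,k]$ with $e^\tau=r2^k/3\ge k$. Under $d_y$, the target mass of $y$ is $r/3$ times that of $\bot$. The mass of the whole cube is $(r/3)(1+e^{-\tau})^k\le r$ times that of $\bot$.

These $2^k$ targets are therefore within distance $r$ of one another, and each gives its own $y$ mass at least $r/4>2\varepsilon$. By Theorem 4, some distribution gives every $y$ mass at least $r/(16K)$. Hence $2^k\le64Km$. ∎

By Theorem 3, the same class can be sampled over every prior with $O(k^3+k\log(1/\varepsilon))$ evaluations. Passive coarse learnability is therefore not necessary, while its feedback version is.

The argument of Proposition 2 applies to any family that can give a small probability to an arbitrary memorized string while leaving the rest of the distribution nearly unchanged. If a language model has this ability, no learner satisfies the passive assumption for all the targets that the model can express.

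## 7 Conclusion

Polynomial coverage with an exponentially small tail is implied by every method that samples efficiently over all priors. It already follows from a modest improvement on best-of-$N$ for small pools.

Two computational questions remain open. The scores in Theorem 2 are as cheap as the optimizer itself, but we do not know when the general scores of Lemma 4 can be approximated efficiently. Also, AuditFit changes its model by a bounded reweighting in each round. It would be useful to know for which priors ordinary fine-tuning can follow these changes without losing the rare regions that the scores identify.

## References

[1] N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combinatorics, Probability and Computing*, 2009.

[2] P. Awasthi, S. Gollapudi, R. Kumar, K. Munagala. Sample-efficient optimization over generative priors via coarse learnability. arXiv:2503.06917.

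[3] Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. *JCSS*, 2004.

[4] B. Chor, O. Goldreich, E. Kushilevitz, M. Sudan. Private information retrieval. *JACM*, 1998.

[5] K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *JACM*, 1995.

[6] V. Cohen-Addad et al. Combinatorial optimization using comparison oracles. Preprint, 2025.

[7] T. Cover, J. Thomas. *Elements of Information Theory*. Wiley, 2006. (For the standard inequalities in Lemma 3.)

[8] L. Devroye, G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

[9] A. Drucker. New limits to classical and quantum instance compression. *SIAM Journal on Computing*, 2015.

[10] D. Foster, Z. Mhammedi, D. Rohatgi. Is a good foundation necessary for efficient reinforcement learning? The computational role of the base model in exploration. *COLT*, 2025.

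[11] Y. Freund, R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *JCSS*, 1997.

[12] S. Hanneke, L. Yang. Minimax analysis of active learning. *JMLR*, 2015.

[13] T. Hashimoto, S. Yadlowsky, J. Duchi. Derivative free optimization via repeated classification. *AISTATS*, 2018.

[14] A. Huang et al. Is best-of-N the best of them? Coverage, scaling, and optimality in inference-time alignment. *ICML*, 2025.

[15] D. Kane, R. Livni, S. Moran, A. Yehudayoff. On communication complexity of classification problems. *COLT*, 2019.

[16] D. Kane, S. Lovett, S. Moran, J. Zhang. Active classification with comparison queries. *FOCS*, 2017.

[17] H. Klauck, A. Nayak, A. Ta-Shma, D. Zuckerman. Interaction in quantum communication. *IEEE Transactions on Information Theory*, 2007.

[18] K. Mengersen, R. Tweedie. Rates of convergence of the Hastings and Metropolis algorithms. *Annals of Statistics*, 1996.

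[19] A. Moitra, A. Risteski, D. Rohatgi. Steering diffusion models with quadratic rewards: a fine-grained analysis. arXiv:2602.16570, 2026.

[20] R. Schapire. The strength of weak learnability. *Machine Learning*, 1990.

[21] P. Zhong, Y. Mo, C. Xiao, P. Chen, C. Zheng. Rethinking generative mode coverage: a pointwise guaranteed approach. *NeurIPS*, 2019.
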